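# On the accuracy of genomic prediction with two genetic maps: which population should carry the dense map?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genomic selection (GS), a model learned on a training population is applied to candidates that are genotyped but not phenotyped. When two marker densities are available, the dense map usually goes to the training population. We ask whether the two maps should be exchanged. For a polygenic trait under Haldane's model on a long genome, we compute the best accuracy achievable with any pair of maps, and show that Ridge regression on imputed genotypes attains it. Our main result compares an equally spaced map with a map in perfect linkage disequilibrium with the genes. Giving the dense map to the candidates is better for every spacing of the sparse map if and only if the number of training individuals per Morgan is at least $2(2h^2-1)/\{h^2(1-h^2)\}$, where $h^2$ is the heritability. In particular, it is always better when $h^2\le 1/2$. The same threshold governs arbitrary fine maps, regular or not. For arbitrary nested maps, a dense training map is never worth more than a dense candidate map together with $1/(1-h^2)$ times as many phenotypes, and this factor is optimal.

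**Keywords:** Accuracy, Genomic Selection, High Dimension, Imputation, Linkage Disequilibrium, Marker Density, Ridge Regression.

## 1. Introduction and background

Genomic selection (Meuwissen et al. (2001)) involves two populations. Training (TRN) individuals are genotyped and phenotyped, whereas test (TST) individuals are only genotyped. A sparse genetic map is in imperfect linkage disequilibrium (LD) with the quantitative trait loci (QTLs), and the accuracy of the prediction suffers accordingly.

The two populations need not share a map. Habier et al. (2009) proposed training on a dense panel and genotyping the candidates on a sparse, evenly spaced one. Rabier and Grusea (2019), in their study of Ridge regression under imperfect LD, also consider a sparse TST map and a dense TRN map, the latter assumed to be in perfect LD with the QTLs. They use the dense map to estimate the accuracy, and their predictor uses only the sparse one. Their design suggests a question. If all the markers are used in the best possible way, is the TRN population the right one to receive the dense map?

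Classical formulas for the accuracy (Daetwyler et al. (2008), Goddard (2009), Elsen (2017)) use the same markers in both populations. So do the random matrix results of Dobriban and Wager (2018) and Zhao and Zhu (2019). Emami et al. (2020) allow different covariances in TRN and TST, and Yan and Yao (2026) give minimax rates for regression on discretely observed curves. The quality of TRN and TST data has been varied separately in simulations, by Gorjanc et al. (2015) for sequencing depth and by Tahmassebpur et al. (2026) for corrupted images. We know of no earlier theorem comparing the two allocations of the maps. Rates cannot settle the comparison, because for fine maps the two losses have the same order.

### 1.1. A linear model along the genome

We consider independent haploid offspring of a cross between two inbred lines, with a genome of $T$ Morgans. Distances are measured in units of 50 cM, so that the genome is $[0,L]$ with $L=2T$. Under Haldane's model, the genotype $x(t)\in\{-1,1\}$ is a stationary Markov chain that changes sign at rate $1/2$. Its covariance is
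$$C(t_1,t_2)=e^{-|t_1-t_2|}.$$

The QTL effects form a standard Gaussian white noise $\beta$ on $[0,L]$, and we write $\beta(f)=\int f\,d\beta$. The phenotypes of the $n$ TRN individuals are
$$Y_i=G_i+\varepsilon_i,\qquad G_i=L^{-1/2}\beta(x_i),\qquad \varepsilon_i\sim N(0,\sigma_e^2), \tag{1}$$
where $\sigma_e^2>0$. Genotypes, effects and errors are independent. The genetic variance is 1, so the heritability is $h^2=1/(1+\sigma_e^2)$. A further independent individual, called *new*, has genotypic value $G_{new}=L^{-1/2}\beta(x_{new})$.

Throughout, $L\to\infty$ and $n/L\to\nu\in(0,\infty)$, with $h^2$ fixed.

### 1.2. Introducing the two maps

A *map* is a finite union of points and closed intervals of $[0,L]$ that contains $0$ and $L$. The components of its complement are its *gaps*. The *complete map* $[0,L]$ represents perfect LD. The TRN genotypes are observed on a map $M$, and $x_{new}$ on a map $M_{new}$.

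Let $z(t)$ be the imputed genotype, that is, the conditional expectation of $x(t)$ given the markers. In a gap $(t_0,t_0+\ell)$ it is an odd function of the two flanking signs, hence a linear one. The normal equations give
$$z(t_0+t)=\frac{\sinh(\ell-t)}{\sinh \ell}\,x(t_0)+\frac{\sinh t}{\sinh \ell}\,x(t_0+\ell), \tag{2}$$
as in regression interval mapping (Whittaker et al. (1996)).

Let $A$ and $B$ be the covariances of $z$ under $M$ and $M_{new}$, and set $D=C-A$. The kernel $D$ vanishes unless both positions lie in the same gap of $M$, in which case
$$D(t_0+t_1,t_0+t_2)=\frac{2\sinh t_1\,\sinh(\ell-t_2)}{\sinh\ell},\qquad 0\le t_1\le t_2\le \ell . \tag{3}$$
We identify kernels with operators on $L^2[0,L]$. We have $0\le A\le C$ pointwise, and $0\preceq A\preceq C\preceq 2I$ as operators.

### 1.3. Introducing the optimal accuracy and the predictor

The *optimal genotypic accuracy* is
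$$\rho_g(M,M_{new})=\sup\ \operatorname{Corr}(\hat G,G_{new}).$$
The supremum runs over all square integrable functions $\hat G$ of the TRN phenotypes and of the observed markers in both populations. The correlation averages over all random quantities, including $\beta$.

Set $\tau(\cdot)=\operatorname{Tr}(\cdot)/L$. Ridge regression on imputed genotypes is the predictor
$$\hat G_{new}=k'(K+\lambda I_n)^{-1}Y,\qquad K_{ij}=\frac{\langle z_i,z_j\rangle}{L},\quad k_i=\frac{\langle z_i,z_{new}\rangle}{L},\quad \lambda=\sigma_e^2+\tau(D). \tag{4}$$

**Remark.** Suppose instead that there are $m\ge1$ QTLs at uniform positions, with independent centered effects of variance $1/m$. Given the genotypes, all second moments are the same as in (1). Our results therefore hold for every $m$, provided that the supremum is restricted to predictors linear in $Y$.

### 1.4. Contributions and roadmap

Section 2 gives the optimal accuracy for any two maps (Theorem 1). This is a tool, and its fixed point equation is of a familiar kind (see Dobriban and Wager (2018)).

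Section 3 treats an equally spaced sparse map. Theorem 2 gives closed forms for the four possible designs. Theorem 3, the main result, determines exactly when the candidates should receive the complete map whatever the spacing.

Section 4 removes the equal spacing. Theorem 4 finds the same threshold for all fine maps, and Theorem 5 is a sharp comparison for arbitrary nested maps. Section 5 gives illustrations, and Section 6 contains the proofs.

## 2. General expression for the accuracy with two maps

For $a>0$, let $\phi_a(y)=y/(y+a)$. Let $a$ be the unique positive solution of
$$\nu=\frac{\lambda}{a}+\tau\big(\phi_a(A)\big), \tag{5}$$
and define
$$R_\nu(M,M_{new})=\tau\big(B\,\phi_a(A)\big).$$
Since $A\phi_a(A)=A-a\phi_a(A)$ and $\tau(C)=1$, equation (5) can also be written
$$\nu a=1+\sigma_e^2-\tau\big(A\phi_a(A)\big). \tag{6}$$
In particular, $\sigma_e^2\le\nu a\le1+\sigma_e^2$.

**Theorem 1.** *Uniformly over the two maps,*
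$$\rho_g^2(M,M_{new})=R_\nu(M,M_{new})+o(1).$$
*The squared accuracy of the Ridge predictor (4) has the same expression.*

See Section 6.1 for the proof. By this theorem, the comparisons below concern the information carried by the maps, and do not depend on a choice of method.

## 3. Accuracy when the sparse map is equally spaced

In this section the sparse map is $\{0,\delta,2\delta,\dots,L\}$, with $\delta>0$ fixed, and the dense map is complete. We write $R_{ss},R_{sd},R_{ds},R_{dd}$ for the limits of $\rho_g^2$. The first index gives the TRN map and the second the TST map. Thus $R_{ds}$ corresponds to the usual design, and $R_{sd}$ to the exchanged one.

### 3.1. Closed forms

Define
$$q=\delta\coth\delta-1,\qquad r=\frac{\delta}{\sinh\delta},\qquad w=\sqrt{1-r^2},\qquad s=1-\frac{w^2}{q}.$$
These quantities satisfy
$$\delta^2=w^2+q^2+2q. \tag{7}$$
For $a>0$, put
$$W=\sqrt{a^2+2a+w^2},\qquad v=\frac q\delta\cdot\frac{a+q+2}{W+\delta}.$$

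**Theorem 2.** *Let $a$ and $c$ be the positive solutions of*
$$\nu=\frac{\sigma_e^2+q/\delta}{a}+\frac{1-v}{W},\qquad \nu=\frac{\sigma_e^2}{c}+\frac1{\sqrt{c^2+2c}},$$
*and set $b=\sqrt{1+2/c}$. Then*
$$
\begin{aligned}
R_{dd}&=1-\frac1b, &\qquad R_{ds}&=1-\frac q\delta-\frac c\delta\left(1-\frac{\cosh\delta-e^{-b\delta}}{b\sinh\delta}\right),\\
R_{ss}&=1-\frac q\delta-\frac{a(1-v)}{W}, & R_{sd}&=R_{ss}+\frac{q(1-v)-sv}{2W}.
\end{aligned}
$$

This is proved in Section 6.2.

The quantity $1-q/\delta$ is the share of the genetic variance captured by the sparse markers. As $\nu\to\infty$, both $R_{ss}$ and $R_{ds}$ tend to it. The exchanged design passes this ceiling:
$$R_{sd}\longrightarrow 1-\frac q\delta+\frac{qw-s(\delta-w)}{2\delta w}.$$
The extra term recovers a fraction of the missing variance $q/\delta$ that tends to $(7-2\sqrt3)/10\approx35\%$ as $\delta\to0$.

### 3.2. Which population should carry the dense map

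Set
$$\eta_1=\frac1{cb},\qquad \eta_2=\frac{\eta_1^2}{b}.$$
These are the limits of $\tau(\phi_c(C))$ and $\tau(\phi_c(C)^2)$. In particular, $L\eta_1$ is the effective number of degrees of freedom of Ridge regression under perfect LD.

**Theorem 3 (Main result).** *The following statements are equivalent.*

1. *$R_{sd}>R_{ds}$ for every $\delta>0$.*
2. *$R_{sd}\ge R_{ds}$ for every $\delta>0$.*
3. *$\eta_1\le\nu/2$: under perfect LD, the fit uses at most $n/2$ degrees of freedom.*
4. *$1-R_{dd}\le\sigma_e^2$: under perfect LD, the prediction error variance is at most the environmental variance.*
5. *The size of the TRN population satisfies*
$$\lim\frac nT\ \ge\ \frac{2\,(2h^2-1)}{h^2(1-h^2)} .$$

*In particular, they hold for every $\nu$ if and only if $h^2\le1/2$. When they fail, $R_{sd}<R_{ds}$ for all sufficiently small $\delta$.*

The proof occupies Section 6.4.

Two effects compete. A sparse TRN map already yields a smooth estimate of the effects along the genome. Dense TST markers locate the crossovers of the candidate, so that this estimate is summed over the correct segments. Dense TRN markers reveal details of $\beta$ that a sparse TST map can hardly use, but they also remove imputation noise from the training regression. Statement 4 shows that the reduction in noise can prevail only when the environmental noise is small.

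## 4. Accuracy when the maps are arbitrary

### 4.1. Fine maps

For a map with gap lengths $\ell_j$, define
$$\chi(M)=\frac1{6L}\sum_j\ell_j^3,\qquad \epsilon(M)=\frac1L\sum_j\ell_j^4 .$$

**Theorem 4.** *Uniformly over maps with $\epsilon:=\epsilon(M)+\epsilon(M_{new})\le1$,*
$$\rho_g^2(M,M_{new})=R_{dd}-\Lambda_{TRN}\,\chi(M)-\Lambda_{TST}\,\chi(M_{new})+O(\epsilon)+o(1),$$
*where*
$$\Lambda_{TST}=\eta_1,\qquad \Lambda_{TRN}=\eta_1-\eta_2\,\frac{\nu-2\eta_1}{\nu-\eta_2}.$$
*The constant in $O(\epsilon)$ depends only on $\nu$ and $h^2$.*

See Section 6.3 for the proof. The two maps need not be nested.

Since $\eta_2<\eta_1<\nu$, the difference $\Lambda_{TST}-\Lambda_{TRN}$ has the sign of $\nu-2\eta_1$. The threshold is therefore the one in Theorem 3. Two further consequences are worth noting.

- Suppose that the two spacings are $\delta$ and $\delta/2$, the ratio used in the simulations of Rabier and Grusea (2019). Moving the denser map from TRN to TST changes the limit of $\rho_g^2$ by $(\Lambda_{TST}-\Lambda_{TRN})\delta^2/8+O(\delta^3)$.
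- Equally spaced markers have $\chi=\delta^2/6$. Uniformly random markers with mean spacing $\delta$ have $\chi\to\delta^2$ and $\epsilon(M)\to24\delta^3$. For the same small loss, a random map thus needs $\sqrt6$ times as many markers, to leading order.

### 4.2. Nested maps

**Theorem 5.** *For all maps $M_1\subset M_2$, all $L$ and all $\nu$,*
$$R_\nu(M_2,M_1)\ \le\ R_{\nu/(1-h^2)}(M_1,M_2).$$
*For each $h^2$, the statement becomes false if $1/(1-h^2)$ is replaced by any smaller constant, even in the limit $L\to\infty$.*

This is proved in Section 6.5. The extremal sparse maps leave most of the genome uncovered. They show that Theorem 3 requires some regularity of the sparse map, however low the heritability.

## 5. Illustrations

The threshold in Theorem 3 is low. It equals 7.5 TRN individuals per Morgan for $h^2=0.8$, and about 18 for $h^2=0.9$.

Table 1 evaluates the formulas of Theorem 2. In its first row, a dense TRN map recovers about 23% of the loss $R_{dd}-R_{ss}$, and a dense TST map about 55%. The last row lies below the threshold and shows the reversal.

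**Table 1:** Limiting squared accuracies of the four designs.

| $h^2$ | $n/T$ | Spacing | $R_{ss}$ | $R_{ds}$ (dense TRN) | $R_{sd}$ (dense TST) | $R_{dd}$ |
|---|---|---|---|---|---|---|
| 0.5 | 20 | 20 cM | 0.709 | 0.720 | 0.736 | 0.758 |
| 0.5 | 20 | 50 cM | 0.582 | 0.602 | 0.664 | 0.758 |
| 0.9 | 4 | 20 cM | 0.638 | 0.662 | 0.661 | 0.692 |

These results compare accuracies. The two designs have the same genotyping cost only when the two populations have the same size. The model is a biparental cross with a known genetic map, and it does not cover LD built up over many generations of random mating.

## 6. Proofs

### 6.1. Proof of Theorem 1

We argue along an arbitrary sequence of pairs of maps. Step 2 is the usual leave-one-out argument (see Bai and Zhou (2008)). Step 4 uses the two-copy device of Diaconis and Freedman (1984).

**Step 1: quadratic forms.** For $t_1\le\dots\le t_4$, we have $\mathbb E\prod_j x(t_j)=e^{-(t_2-t_1)-(t_4-t_3)}$. This is the largest of the three products of covariances obtained by pairing the positions. Hence, for any four positions,
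$$0\le\operatorname{Cov}\big(x(t_1)x(t_2),x(t_3)x(t_4)\big)\le C(t_1,t_3)C(t_2,t_4)+C(t_1,t_4)C(t_2,t_3).$$
The coefficients in (2) are nonnegative, and
$$\mathbb E\,x(t_1)z(t_2)=\mathbb E\,z(t_1)z(t_2)=A(t_1,t_2)\le C(t_1,t_2).$$
So the same bound holds when any of the $x$ are replaced by $z$. Integrating and using $\|C\|\le2$, we obtain, for every Hilbert–Schmidt operator $Q$,
$$\operatorname{Var}\|z\|^2\le2L,\qquad \operatorname{Var}\langle x,z\rangle\le2L,\qquad \operatorname{Var}\langle z,Qz\rangle\le8\|Q\|_{HS}^2. \tag{8}$$

**Step 2: the resolvent.** Define $Z:L^2[0,L]\to\mathbb R^n$ by $(Zf)_i=\langle z_i,f\rangle/\sqrt L$, so that $K=ZZ'$. Put $S=Z'Z$ and $\Gamma=(I+S/\lambda)^{-1}$. Let $\Gamma_i$ be the same operator with individual $i$ removed, and let $\xi_i=\langle z_i,\Gamma_iz_i\rangle/L$.

Since $\|I-\Gamma_1\|_{HS}^2\le n$, the variance of $\xi_1$ given $\Gamma_1$ is $O(1/L)$ by (8). Its conditional mean $\tau(A\Gamma_1)$ changes by $O(1/L)$ when one genotype is changed. By the Efron–Stein inequality, $\operatorname{Var}\xi_1=O(1/L)$.

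Set $\bar a=(\lambda+\mathbb E\xi_1)L/n$ and $\bar\Gamma=(I+A/\bar a)^{-1}$. We have
$$\Gamma-\bar\Gamma=\Gamma(A/\bar a-S/\lambda)\bar\Gamma,\qquad \Gamma z_i=\frac{\lambda\,\Gamma_iz_i}{\lambda+\xi_i}.$$
Therefore
$$\mathbb E\,\tau\big((\Gamma-\bar\Gamma)B\big)=\frac1{\bar a}\,\mathbb E\,\tau(\Gamma A\bar\Gamma B)-\frac nL\,\mathbb E\,\frac{\langle z_1,\bar\Gamma B\Gamma_1z_1\rangle/L}{\lambda+\xi_1}.$$
The last numerator is at most 2 in absolute value. Replacing $\xi_1$ by its mean costs $O(L^{-1/2})$, and turns the second term into $\mathbb E\,\tau(\Gamma_1A\bar\Gamma B)/\bar a$. Since $\Gamma-\Gamma_1$ has rank at most one and norm at most 1, the whole expression is $O(L^{-1/2})$.

The case $B=A$ gives $\nu=\lambda/\bar a+\tau(\phi_{\bar a}(A))+o(1)$. The right side of (5), as a function of $1/a$, increases with slope at least $\sigma_e^2$. Hence $1/\bar a-1/a\to0$, and
$$\mathbb E\,\tau\big(B(I-\Gamma)\big)=R_\nu(M,M_{new})+o(1). \tag{9}$$

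**Step 3: the risk of Ridge regression.** Given all the markers, $G_{new}$ has variance 1 and covariance $k$ with $Y$. The covariance matrix of $Y$ is $K+\lambda I_n+\operatorname{Diag}(\tau(A)-K_{ii})$. With $\alpha=(K+\lambda I_n)^{-1}k$, it follows that
$$\mathbb E(\hat G_{new}-G_{new})^2=1-\mathbb E\,k'\alpha+\mathbb E\sum_i\alpha_i^2\big(\tau(A)-K_{ii}\big).$$
Now $\mathbb E(kk'\mid Z)=ZBZ'/L\preceq2K/L$. Consequently $\mathbb E\,k'\alpha$ is the left side of (9), and $\mathbb E(\alpha_i^2\mid Z)\le1/(2\lambda L)$. By (8), the last term is $O(L^{-1/2})$. The mean squared error is thus $1-R_\nu(M,M_{new})+o(1)$.

**Step 4: no predictor does better.** Passing to a subsequence, assume that $\lambda\to\lambda_\infty$. Let $\mathbb P$ be the law of $(Z,\beta,Y)$. Let $\mathbb Q$ be the law obtained by replacing the residuals
$$e_i=L^{-1/2}\beta(x_i-z_i)+\varepsilon_i$$
by independent $N(0,\lambda)$ variables.

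Under $\mathbb P$, the $e_i$ are independent given $(Z,\beta)$, and $\mathbb Ee_i^2=\lambda$. Let $p$ be the conditional density of $e_1$. It is bounded by $p_0=(2\pi\sigma_e^2)^{-1/2}$, and the Kullback–Leibler divergence satisfies
$$\frac1n\,\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\int p\log p+\frac12\log(2\pi e\lambda).$$

Let $x,\tilde x$ be two independent copies of a genotype given its markers. By (8),
$$\frac{\|x-z\|^2}{L}-\tau(D)\to0\quad\text{in probability}.$$
Let $D_z(t_1,t_2)$ be the conditional covariance of $x$. It vanishes unless $t_1,t_2$ lie in the same gap. In that case, the $2\times2$ conditional probability table of $(x(t_1),x(t_2))$ is the transition matrix with its rows and columns rescaled by positive factors. Its determinant, which equals $D_z/4$, is therefore nonnegative. So $0\le D_z\le1$, and
$$\mathbb E\langle x-z,\tilde x-z\rangle^2=\iint\mathbb ED_z^2\le\iint D\le2L .$$

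The pair $L^{-1/2}(\beta(x-z),\beta(\tilde x-z))$ is Gaussian given $(x,\tilde x)$. By the last two estimates, it converges in law to two independent $N(0,\lambda_\infty-\sigma_e^2)$ variables. Thus $\mathbb Ep(y)\to\varphi(y)$ and $\mathbb Ep(y)^2\to\varphi(y)^2$, where $\varphi$ is the $N(0,\lambda_\infty)$ density. Hence $p(y)\to\varphi(y)$ in probability for every $y$. Fatou's lemma, applied to $p\log(p_0/p)\ge0$, gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(n)$.

Under $\mathbb Q$, the posterior of $\beta$ is Gaussian, with mean $\hat\beta=Z'(K+\lambda I_n)^{-1}Y$ and covariance $\Gamma\preceq I$. Take coordinates in an orthonormal eigenbasis of $B$. Let $\tilde\beta_j$ be the posterior means under $\mathbb P$, and let $\mathcal K$ be the divergence of the $\mathbb P$-posterior from the $\mathbb Q$-posterior. Conditionally on $(Z,Y)$, apply the entropy inequality $\mathbb E_{\mathbb P}f\le\mathcal K+\log\mathbb E_{\mathbb Q}e^f$ to
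$$f=\sum_{j\le J}(\tilde\beta_j-\hat\beta_j)(\beta_j-\hat\beta_j).$$
Letting $J\to\infty$ gives $\sum_j(\tilde\beta_j-\hat\beta_j)^2\le2\mathcal K$. By the chain rule, $\mathbb E\mathcal K\le\mathrm{KL}(\mathbb P\|\mathbb Q)=o(n)$.

The conditional expectation of $G_{new}$ given the data is $L^{-1/2}\langle z_{new},\tilde\beta\rangle$, whereas $\hat G_{new}=L^{-1/2}\langle z_{new},\hat\beta\rangle$. Their mean squared distance is at most $4\,\mathbb E\mathcal K/L=o(1)$.

Finally, $\rho_g^2$ equals one minus the minimal mean squared error. The squared accuracy of any predictor is at least one minus its own mean squared error. Both assertions now follow from Step 3. ∎

### 6.2. Proof of Theorem 2

**Passage to the line.** The kernels $A$ and $C$ are restrictions of kernels on $\mathbb R^2$ that are invariant under a common shift by $\delta$ and bounded by $e^{-|t_1-t_2|}$. Hence $\tau$ of any nonempty product of them converges to the trace per unit length of the same product on the line.

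This convergence extends to products containing $\phi_a(A)=A(A+a)^{-1}$ and $\phi_c(C)$. To see this, approximate the resolvents uniformly by polynomials, and use $|\tau(AX)|,|\tau(CX)|\le\|X\|$. The solutions of (5) converge as well, by the slope bound of Step 2. In this subsection and in Section 6.4, operators act on the line and $\tau$ is the trace per unit length.

**Fourier decomposition.** For $\theta\in[-\pi,\pi]$, group the frequencies $\omega_k=(\theta+2\pi k)/\delta$, $k\in\mathbb Z$. A periodic operator $X$ becomes a family $X(\theta)$ of operators on $\ell^2(\mathbb Z)$, and
$$\tau(X)=\delta^{-1}\operatorname{Av}\big[\operatorname{Tr}X(\theta)\big],$$
where $\operatorname{Av}$ is the average over $\theta$. We have $C(\theta)=\operatorname{Diag}(f_k)$, with $f_k=2/(1+\omega_k^2)$.

By (2), $z(t)$ is the linear projection of $x(t)$ on the markers. Thus $A=C^{1/2}\Pi C^{1/2}$, where $\Pi$ projects on the closed span of the $\delta\mathbb Z$-translates of the convolution kernel of $C^{1/2}$. Since $\Pi(\theta)$ projects on the vector $(\sqrt{f_k})_k$,
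$$A(\theta)=\frac{ff'}{\sum_kf_k}=\mu\,uu',\qquad u=\frac f{\|f\|},\qquad \mu=\frac{\sum f_k^2}{\sum f_k}.$$

For any $b>0$, Poisson summation gives
$$H_b:=\sum_k\frac2{b^2+\omega_k^2}=\frac{\delta\sinh b\delta}{b(\cosh b\delta-\cos\theta)},\qquad \partial_b\log H_b=\delta\coth b\delta-\frac1b-bH_b .$$
At $b=1$ we have $H_b=\sum f_k$, $\partial_bH_b=-\sum f_k^2$ and $\partial_b^2H_b=2\sum f_k^3-\sum f_k^2$. Also $\partial_b^2\log H_b=w^2-H_1+H_1\mu$ there. These relations yield
$$\mu=H_1-q,\qquad \operatorname{Tr}(DA)(\theta)=\frac{\sum f_k^3}{\sum f_k}-\mu^2=\frac q2(\mu-s). \tag{10}$$
At $\theta=0$ and $\theta=\pi$, $\mu$ equals $1+r$ and $1-r$ respectively. The two corresponding values of $H_1$ have product $\delta^2$.

**The averages.** We have $\operatorname{Av}H_1=\delta$ and $\operatorname{Av}H_1^2=\delta(q+1)$. Together with (10) and $\tau(C^2)=1$, this gives
$$\tau(A)=1-\frac q\delta,\qquad \tau(DC)=1-\tau(A^2)-\tau(DA)=\frac q2\left(1-\frac{q-s}{\delta}\right). \tag{11}$$

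The function $H_1/(\mu+a)$ is the reciprocal of a positive affine function of $\cos\theta$. Its average is therefore the geometric mean of its values at $0$ and $\pi$, namely $\delta/W$. We have $\mu+a=H_1+a-q$, and $W^2-\delta^2=(a-q)(a+q+2)$ by (7). Hence
$$\operatorname{Av}\frac1{\mu+a}=\frac{1-\delta/W}{a-q}=\frac{\delta v}{qW},$$
the case $a=q$ following by continuity. It follows that
$$\tau(\phi_a(A))=\frac{1-v}W,\qquad \tau(D\phi_a(A))=\frac{q(1-v)-sv}{2W}. \tag{12}$$
These identities give the equation for $a$, and the formulas for $R_{ss}$ and $R_{sd}$.

Now let $b=\sqrt{1+2/c}$. Since $c\,\phi_c(f_k)=2/(b^2+\omega_k^2)$,
$$\phi_c(C)\ \text{ has kernel }\ \eta_1e^{-b|t_1-t_2|}. \tag{13}$$
This gives the equation for $c$, and $R_{dd}=1-c\eta_1=1-1/b$. Last, from $f_k^3/(f_k+c)=f_k^2-cf_k+c^2\phi_c(f_k)$,
$$\operatorname{Tr}\big(A\phi_c(C)\big)(\theta)=\mu-c\,(1-H_b/H_1). \tag{14}$$
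Since $\operatorname{Av}(H_b/H_1)=(\cosh\delta-e^{-b\delta})/(b\sinh\delta)$, the formula for $R_{ds}$ follows. ∎

### 6.3. Proof of Theorem 4

We work on $[0,L]$, and write $\simeq$ for equality up to $O(\epsilon)+o(1)$. Put $\chi=\chi(M)$, $\chi_{new}=\chi(M_{new})$, $D_{new}=C-B$ and $\Psi=\phi_c(C)$. Hölder's inequality gives $6\chi\le\epsilon^{2/3}$.

By (3), on a gap of length $\ell$,
$$0\le D\le\frac\ell2,\qquad \iint D=2\ell-4\tanh\frac\ell2=\frac{\ell^3}6+O(\ell^4).$$
In particular, $\tau(D^2)+\tau(D_{new}^2)\le\epsilon$.

By polynomial approximation, as in Section 6.2, $\Psi$ and $\Psi^2$ differ from the restrictions of their counterparts on the line by $o(\sqrt L)$ in Hilbert–Schmidt norm. By (13), these counterparts have Lipschitz kernels, with diagonal values $\eta_1$ and $\eta_2$. Hence
$$\tau(D\Psi^j)\simeq\eta_j\chi\quad(j=1,2),\qquad \tau(D_{new}\Psi)\simeq\eta_1\chi_{new}.$$

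With $N=(C+c)^{-1}$, the resolvent identity reads
$$\phi_c(A)=\Psi-cNDN-cND(A+c)^{-1}DN.$$
We have $cNCN=\Psi-\Psi^2$. Traces containing two factors among $D,D_{new}$ are $O(\epsilon)$, by the Cauchy–Schwarz inequality. Therefore
$$\tau(B\phi_c(A))\simeq R_{dd}-\eta_1\chi_{new}-(\eta_1-\eta_2)\chi. \tag{15}$$

Recall that $\nu c=1+\sigma_e^2-R_{dd}$. By (15) with $B=A$, the number $c$ solves (6), and hence (5), up to an error $O(\epsilon^{2/3})+o(1)$. The slope bound gives $a-c=O(\epsilon^{2/3})+o(1)$.

The function $y\mapsto\tau(B\phi_y(A))$ has a bounded second derivative between $a$ and $c$. Its derivative at $c$ is
$$-\tau\big(BA(A+c)^{-2}\big)=-\eta_2+O(\epsilon^{1/2})+o(1),$$
again by the resolvent identity and the Cauchy–Schwarz inequality. Thus
$$\tau(B\phi_a(A))\simeq R_{dd}-\eta_1\chi_{new}-(\eta_1-\eta_2)\chi-\eta_2(a-c). \tag{16}$$
Inserting the case $B=A$ into (6) gives
$$(\nu-\eta_2)(a-c)\simeq(2\eta_1-\eta_2)\chi.$$
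Substitute this into (16) and apply Theorem 1. ∎

### 6.4. Proof of Theorem 3

The equation for $c$ is $\nu=\sigma_e^2/c+\eta_1$. So statement 3 means $\sigma_e^2\ge1/b$, which is statement 4.

The same equation reads $\nu=(\sigma_e^2+1/b)(b^2-1)/2$, and the right side increases with $b>1$. If $\sigma_e^2\ge1$, statements 4 and 5 both hold. Otherwise statement 4 is equivalent to $\nu\ge\sigma_e^{-2}-\sigma_e^2$. This is statement 5, because $n/T\to2\nu$.

Statement 1 implies statement 2. By Theorem 4,
$$R_{sd}-R_{ds}=\eta_2\,\frac{\nu-2\eta_1}{\nu-\eta_2}\,\frac{\delta^2}6+O(\delta^3).$$
So statement 2 implies statement 3, and the last assertion of the theorem holds.

It remains to show that statement 3 implies statement 1. We need two lemmas. Put
$$\gamma=\frac sq,\qquad v_0=\frac q\delta,\qquad v_1=1-\frac w\delta.$$

**Lemma 1 (A scalar inequality).** *For all $\delta>0$ and $a>0$, we have $0<s<1$, $0<v\le v_1$, and*
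$$(1+v)\left(1-\frac{\gamma v}{1-v}\right)\ \ge\ 1-(1-\gamma)v_0. \tag{17}$$

*Proof.* We first show that
$$0<s<1,\qquad q\ge\frac{5s}2,\qquad q\ge\frac{s(2-s)}{1-s}. \tag{18}$$
By (7),
$$F_1:=qs=q^2+3q-\delta^2,\qquad F_2:=q(2q-5s)=5\delta^2-3q^2-15q.$$
From $\delta\,dq/d\delta=\delta^2-q-q^2$ we obtain
$$\delta\frac{dF_1}{d\delta}+(1+2q)F_1=2q^2,\qquad \delta\frac{dF_2}{d\delta}+\Big(1+\frac{6q}5\Big)F_2=\frac{12q^3}5 .$$
Both functions vanish at $\delta=0$ and both right sides are positive. An integrating factor then shows that $F_1,F_2>0$.

Next, the trace in (10) is nonnegative, by the Cauchy–Schwarz inequality. At $\theta=\pi$ this gives $r\le1-s$. Hence $s<1$ and $q(1-s)=1-r^2\ge s(2-s)$. This proves (18).

Since $w\le1$, we have $W\ge a+w$. Moreover $q+2\ge\delta+w$. Therefore, using (7),
$$v\le\frac q\delta\cdot\frac{a+q+2}{a+w+\delta}\le\frac{q(q+2)}{\delta(\delta+w)}=v_1 .$$
Equation (7) also gives $(w+q)^2\le\delta^2$, that is, $v_0\le v_1$.

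After multiplication by $1-v$, inequality (17) becomes
$$(1-\gamma)\big(v+v_0(1-v)\big)-(1+\gamma)v^2\ge0 .$$
The left side is concave in $v$, and positive at $v=0$ because $\gamma\le2/5$. It suffices to check it at $v=v_1$, where it equals
$$(1-v_1)(v_1+v_0)-\gamma\big\{v_1+v_0+v_1(v_1-v_0)\big\}\ \ge\ (v_1+v_0)\big\{1-v_1-\gamma(1+v_1-v_0)\big\}.$$
Since $w^2=q(1-s)$ and $\delta^2=q(q+3-s)$, the last brace equals $g(q,s)/(\delta\sqrt q)$, where
$$g(q,s)=(q+s)\sqrt{1-s}-s\big(2\sqrt{q+3-s}-\sqrt q\big).$$

Regard $q$ and $s$ as independent variables. Then $\partial_qg\ge\sqrt{1-s}-s/\sqrt q$, which is nonnegative whenever $q(1-s)\ge s^2$. In each of the two cases below, we may therefore lower $q$ to the indicated bound from (18).

*Case $s\le1/3$, $q=5s/2$.* We need $\frac72\sqrt{1-s}+\sqrt{5s/2}\ge\sqrt{12+6s}$. As $1-s\ge2s$, the square of the left side is at least
$$\frac{49}4-\frac{39}4s+7\sqrt5\,s\ \ge\ \frac{49}4+\frac{21}4s\ \ge\ 12+6s .$$

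*Case $s\ge1/3$, $q=s(2-s)/(1-s)$.* With $y=1-s\le2/3$,
$$\frac{\sqrt y}{s}\,g=1+2y-2\sqrt{1+2y}+\sqrt{1-y^2}=y^2\left\{\frac4{(1+\sqrt{1+2y})^2}-\frac1{1+\sqrt{1-y^2}}\right\}.$$
For $y\le2/3$, the first fraction exceeds $3/5$ and the second is below $3/5$. ∎

Now let $a$ and $c$ be as in Theorem 2. Set
$$\Phi=\phi_a(A),\qquad \Psi=\phi_c(C),\qquad \bar d=\frac{\tau(D\Phi)}{\tau(\Phi)}\ge0.$$

**Lemma 2 (A correlation inequality).** *We have $\tau(\Phi D\Psi)>\bar d\;\tau(\Phi\Psi)$.*

*Proof.* Fix $\theta$, and let $d=u'D(\theta)u$ and $\psi=u'\Psi(\theta)u$. Apply Chebyshev's association inequality with weights $u_k^2$:
$$\operatorname{Tr}(\Phi D\Psi)(\theta)=\phi_a(\mu)\sum_ku_k^2\,(f_k-\mu)\,\phi_c(f_k)>\phi_a(\mu)\,d\,\psi .$$
The inequality is strict because the $f_k$ are not all equal.

We claim that $d$ and $\psi$ are increasing functions of $\mu=\mu(\theta)$. By (10), $d=\frac q2(1-s/\mu)$, which increases because $s>0$. For $\psi$, put
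$$E=\cosh b\delta-\cosh\delta>0,\qquad F=Eq+\delta\sinh\delta-\frac{\delta\sinh b\delta}b .$$
Equation (14), together with $\cosh\delta-\cos\theta=\delta\sinh\delta/(\mu+q)$, gives
$$\frac{1-\psi}c=\frac{E+F/\mu}{E(\mu+q)+\delta\sinh\delta}.$$
It is thus enough to show that $F\ge0$. As a function of $b\ge1$, $F$ vanishes at $b=1$. Writing $q(y)=y\coth y-1$, we find
$$\partial_bF=\delta\sinh(b\delta)\left\{q(\delta)-\frac{q(b\delta)}{b^2}\right\}.$$
This is nonnegative, since $q(y)/y^2=\sum_{j\ge1}2/(y^2+\pi^2j^2)$ is decreasing. The claim follows.

A second application of Chebyshev's inequality, over $\theta$ and with weight $\phi_a(\mu)$, gives
$$\operatorname{Av}[\phi_a(\mu)\,d\,\psi]\ge\bar d\,\operatorname{Av}[\phi_a(\mu)\,\psi].$$
Dividing by $\delta$ completes the proof. ∎

**End of the proof of Theorem 3.** Let $\Delta=R_{sd}-R_{ds}=\tau(C\Phi)-\tau(A\Psi)$. The identities $\Phi A=A-a\Phi$ and $C\Psi=C-c\Psi$ give
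$$\Delta=\tau(\Phi D\Psi)-(a-c)\,\tau(\Phi\Psi).$$
By (6),
$$\nu(a-c)=R_{dd}-R_{ss}=\tau(D\Phi)+\tau(D\Psi)-\Delta .$$
Additional markers cannot lower the optimal accuracy, so $R_{dd}\ge R_{ss}$ and $a\ge c$. Eliminating $a-c$ and then using Lemma 2,
$$
\begin{aligned}
\{\nu-\tau(\Phi\Psi)\}\,\Delta&=\nu\,\tau(\Phi D\Psi)-\tau(\Phi\Psi)\{\tau(D\Phi)+\tau(D\Psi)\}\\
&>\tau(\Phi\Psi)\,\big[\bar d\,\{\nu-\tau(\Phi)\}-\tau(D\Psi)\big].
\end{aligned}
$$
We have $0<\tau(\Phi\Psi)\le\eta_1<\nu$. It remains to show that the square bracket is nonnegative.

Since $a\ge c$, we have $W\ge\sqrt{c^2+2c}=1/\eta_1$. By (12), $\tau(\Phi)\le(1-v)\eta_1$. Statement 3 then gives
$$\nu-\tau(\Phi)\ge(1+v)\eta_1.$$
Using (12), Lemma 1 and (11) in turn,
$$\bar d\,\{\nu-\tau(\Phi)\}\ \ge\ \eta_1\,\frac q2\,(1+v)\left(1-\frac{\gamma v}{1-v}\right)\ \ge\ \eta_1\,\frac q2\,\{1-(1-\gamma)v_0\}\ =\ \eta_1\,\tau(DC).$$
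Finally, the kernel of $D$ is nonnegative, and $\Psi\le\eta_1C$ pointwise by (13). Hence $\eta_1\tau(DC)\ge\tau(D\Psi)$. The bracket is nonnegative, and $\Delta>0$. ∎

### 6.5. Proof of Theorem 5

Let $A_1\preceq A_2$ be the covariances of the imputed genotypes under $M_1$ and $M_2$. Put $\kappa=\sigma_e^2/\nu$, $U=A_2-A_1$, $N=(A_1+\kappa)^{-1}$ and $\Phi=\phi_\kappa(A_1)$. The resolvent identity gives $\phi_\kappa(A_2)\preceq\Phi+\kappa NUN$. Hence
$$\tau\big(A_1\phi_\kappa(A_2)\big)\le\tau(A_1\Phi)+\tau\big(U(\Phi-\Phi^2)\big)\le\tau\big(A_2\phi_\kappa(A_1)\big).$$
By (6), the solution of (5) for $(M_2,\nu)$ is at least $\kappa$. The solution for $(M_1,\nu/(1-h^2))$ is at most $(1+\sigma_e^2)(1-h^2)/\nu=\kappa$. Since $\phi_y$ decreases with $y$, the stated inequality follows.

For optimality, fix a positive constant $\zeta<1/(1-h^2)=(1+\sigma_e^2)/\sigma_e^2$. Take $M_2=[0,L]$ and $M_1=[0,\alpha L]\cup\{L\}$, with $0<\alpha<1$. Up to operators of bounded rank and norm, $C$ is block diagonal along $[0,\alpha L]$ and $[\alpha L,L]$, and $A_1$ is its first block.

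Let $\varrho(y)=1-(1+2/y)^{-1/2}$, a decreasing function of $y$. By (13),
$$R_\nu(M_2,M_1)\to\alpha\varrho(c),\qquad R_{\zeta\nu}(M_1,M_2)\to\alpha\varrho(a),$$
where
$$\nu c=1+\sigma_e^2-\varrho(c),\qquad \zeta\nu a=1+\sigma_e^2-\alpha\varrho(a)\ge1+\sigma_e^2-\alpha.$$
As $\nu\to\infty$, $\nu c\to\sigma_e^2$. For small $\alpha$ and large $\nu$ we therefore have $a>c$, and the first limit strictly exceeds the second. ∎
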